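# Sign Query and Sampling Algorithms for Exact $\ell_1$ Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In $\ell_1$ regression the input is an $n\times d$ matrix $A$ and an $n$-vector $b$, and the goal is a vector $x$ for which $\|Ax-b\|_1$ is least. Clarkson showed that a factor $1+\epsilon$ can be reached in $O(n\log n)d^{O(1)}+(d/\epsilon)^{O(1)}$ time. This paper takes $\epsilon$ to zero and removes the $\log n$. It gives a Las Vegas algorithm that finds an exact optimum with $n\,d^{O(\sqrt d)}$ expected arithmetic operations, whatever the sizes of the input numbers. Earlier exact algorithms that are linear in $n$ are more than exponential in $d$. Up to a factor $\sqrt{\log d}$ in the exponent, the new dependence on $d$ matches the best known for linear programming. A second bound, $n\,d^{O(1)}+2^{d^{O(1)}}$, keeps the coefficient of $n$ polynomial. The main tools are low-dimensional linear programming, majority votes among random flats, and point location.

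## 1 Introduction

Let $A$ be a real $n\times d$ matrix with rows $a_i$, and let $b$ be an $n$-vector. The *residuals* of a $d$-vector $x$ are the numbers $r_i(x)\equiv a_ix-b_i$, and $\ell_1$ regression asks for a minimizer of

$$F(x)\equiv\sum_i|r_i(x)|.$$

Write $\hat F$ for the minimum value. The equations $r_i(x)=0$ define hyperplanes $h_i$, and $F$ is affine on each cell of their arrangement. Once we know on which side of each hyperplane an optimum lies, what remains is a linear program (LP) in $d$ variables. This paper shows how to learn those sides quickly.

**Related work.** Clarkson [Cla05, Theorem 4.8] gave a Monte Carlo $(1+\epsilon)$-approximation in $O(nd^5\log n\log d)+(d/\epsilon)^{O(1)}$ time. Approximation algorithms have since become much faster. Lewis weights reduce the input to about $d\log d/\epsilon^2$ rows [CP15], and reductions to $O(d/\epsilon^2)$ rows exist [RR26]. Additive error $\delta$ can be reached in $\tilde O((nd+d^{2.5})\log(W/\delta))$ time, where $W$ bounds the input entries [BLL+21]. General LPs can be solved to high accuracy in essentially matrix multiplication time [JKZ26]. All these bounds grow without limit as the error tends to zero, so they give exact answers only at a cost that depends on the input numbers.

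For exact solutions, Megiddo's multidimensional search [Meg84] gives time linear in $n$ [Zem84, YKII88, MT93]. Clarkson quotes $3^{d^2}$ for the dependence on $d$, and suggests that a single exponential should be attainable. Later versions of multidimensional search bring the corresponding factor for LP down to $d^{O(d)}$ (see [Cha18]), and we take $n\,d^{O(d)}$ as the bound to beat. We know of no earlier exact algorithm that is subexponential in $d$, even with a fixed polynomial dependence on $n$.

**Sign queries.** Suppose we guess the signs of the optimal residuals. Section 3 shows that $(d\log n)^{O(1)}$ LPs in $O(d)$ variables either solve the regression problem or identify one guess that can be reversed. In the language of learning theory, this implements an *equivalence query* [Ang88].

The reversal is certified by a point whose suboptimality is small compared with one of its residuals. Drawing an exact conclusion from an approximate solution in this way follows Tardos [Tar86]; see also [Chu15]. The difficulty is that the accuracy required is unknown and may be arbitrarily fine. We find it by a randomized search among $n$ critical values, in the spirit of parametric search [Meg79].

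**Sampling.** The halving algorithm [Lit88] would guess the majority sign over all cells that might still hold the optimum. It needs $O(d\log n)$ queries, but there can be about $n^d$ cells. Section 4 replaces the uniform distribution on cells by one that is easy to sample. Starting from $\mathbb R^d$, we intersect with random hyperplanes until no hyperplane crosses what is left. Each step either lowers the dimension by about $\sqrt d$, or lowers a bound on the number of crossing hyperplanes by a factor of about $n^{1/\sqrt d}$. There are thus $O(\sqrt d)$ steps, and a harmonic sum for each step bounds the number of queries by $(d\log n)^{O(\sqrt d)}$. Harmonic sums play a similar role in the random facet algorithms for LP [Kal92, MSW96].

**Point location.** The logarithms matter only when $\log n$ exceeds a power of $d$. In that range, Section 5 uses Meiser's point location method [Mei93] to sort the rows into groups once. A multidimensional search then runs mostly on the group sums.

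**Detailed time bounds.** An exact minimizer is found in expected time

$$n\,d^{O(\sqrt d)}$$

by Theorem 5.4, and in expected time

$$n\,d^{O(1)}+2^{d^{O(1)}}$$

by Theorem 5.3. The first bound is at most $O(n^{1+\delta})+d^{O(\sqrt d/\delta)}$ for every $0<\delta\le1$. The second has the form of Clarkson's bound, with no $\log n$, no $\epsilon$, and no failure probability. Neither is polynomial in $d$, so for fixed $\epsilon$ and large $d$ the approximation algorithms remain faster.

**Relation to small-$d$ LP.** Exact $\ell_1$ regression contains linear feasibility. A system $Bz\ge0$ has a solution with $Bz\ne0$ exactly when $\|Bz\|_1$ has minimum 1 subject to $\sum_i(Bz)_i=1$. A bound polynomial in $n$ and $d$ would therefore settle the open question of whether such systems can be solved with polynomially many arithmetic operations.

In the other direction, the subexponential LP algorithms do not apply directly, because the LP formulation of regression has $n+d$ variables. Those algorithms rely on the optimum being determined by about $d$ constraints, whereas here deleting any row can move it.

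**Outline.** Section 2 collects the LP and rounding tools. Sections 3, 4 and 5 give the three parts of the algorithm, and Section 6 lists what remains open.

Throughout, time counts real arithmetic operations, square roots, comparisons and random choices. We assume $n,d\ge2$. After $O(nd^2)$ preprocessing, we may also assume that $A$ has full column rank and no zero row.

## 2 Rounding and Cutting

We use the following known bound, which combines [Cla95] with [Kal92, MSW96]; see [GW96].

**Theorem 2.1** *An LP with $m$ constraints and $D$ variables can be solved by a Las Vegas algorithm in $O(D^2m)+e^{O(\sqrt{D\log D})}$ expected time.*

The algorithm finds $O(D)$ constraints that have the same optimum value or are already infeasible. One more small LP then gives an optimal dual solution or a Farkas certificate.

Only the logarithm of a rounding factor will enter our bounds, so a standard greedy rounding suffices (compare [BH93]). Put

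$$C\equiv(D+1)2^D.$$

**Lemma 2.2** *Let $P\subset\mathbb R^D$ be a nonempty polyhedron. Each of the following can be done with $O(D^2)$ LPs.*

*(a) If $P$ is bounded, find affinely independent $y_0,\dots,y_k\in P$ such that every point of $P$ is $y_0+\sum_jt_j(y_j-y_0)$ with $\sum_j|t_j|\le2^k-1$.*

*(b) Given a number $\Lambda$ and affine functions $q_1,\dots,q_n$ that are nonnegative on $P$, find a point $c\in P$ such that $\sup_Pq_i\le Cq_i(c)$ for each $q_i$ bounded on $P$, and $q_i(c)>\Lambda$ for each unbounded one.*

We call such a point $c$ a *center* of $P$.

**Proof:** For (a), start with any $y_0\in P$. Given $y_0,\dots,y_{j-1}$, take a basis of the linear functions that vanish on their differences, and maximize and minimize each over $P$. If all are constant on $P$, stop. Otherwise take a nonconstant one, $\phi_j$, let $y_j$ maximize $|\phi_j(y-y_0)|$ over $P$, and scale so that $\phi_j(y_j-y_0)=1$. Applying $\phi_j$ to the representation of a point of $P$ gives $|t_j|\le1+\sum_{l>j}|t_l|$. Hence $|t_j|\le2^{k-j}$.

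For (b) with $P$ bounded, let $c$ be the average of the $y_j$. If $q$ is affine and nonnegative on $P$, then

$$\sup_Pq\le2^k\max_jq(y_j)\le2^k(k+1)q(c).$$

Now let $P$ have recession cone $N$. The linear part of $q_i$ is nonnegative on $N$, and vanishes there exactly when $q_i$ is bounded on $P$. The bounded case, applied to $N\cap[-1,1]^D$, gives the span of $N$ and a direction $w\in N$ along which every unbounded $q_i$ strictly increases.

The projection of $P$ along the span of $N$ is bounded, and linear optimization over it is an LP over $P$. Apply the bounded case to this projection, and lift the resulting center to $P$. Adding a large enough multiple of $w$ raises the unbounded $q_i$ above $\Lambda$ and leaves the others unchanged. ■

We need the ellipsoid method [GLS88] in the following form.

**Lemma 2.3** *Let $Y$ be a nonempty polytope of dimension at most $D$, given by inequalities, and let $0<\eta<1$. Suppose an oracle answers each point $w\in Y$ with a linear function $g$. With $O(D^2)$ LPs and $O(D^2(D+\log(1/\eta)))$ ellipsoid steps, each making at most one oracle call, we can ensure the following. For every $y\in Y$, some call $w$ with answer $g$, and some $y'\in y+\eta(Y-y)$, satisfy $g(y')\ge g(w)$.*

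**Proof:** If $Y$ is a point, one call suffices. Otherwise use the coordinates $t_1,\dots,t_k$ of Lemma 2.2(a). Then $Y$ lies in the ball of radius $2^k$ and has volume at least $1/k!$.

Start from that ball. If the current center $w$ is outside $Y$, cut with a violated inequality. If it is inside, call the oracle and keep the side $g\le g(w)$. Should $g$ be constant on $Y$, we are done.

Each step multiplies the volume by at most $e^{-1/(2k+2)}$, so after the stated number of steps the volume is below $\eta^k/k!$. Some point of $y+\eta(Y-y)$ has then been cut off. That point is in $Y$, so the cut came from the oracle. ■

## 3 A Sign Query Algorithm

Fix a guess $\sigma\in\{-1,1\}^n$, and define

$$F_\sigma(x)\equiv\sum_i\sigma_ir_i(x),\qquad v_i(x)\equiv\max\{0,-2\sigma_ir_i(x)\},$$

$$V(x)\equiv\sum_iv_i(x),\qquad v(x)\equiv\max_iv_i(x).$$

Then $F=F_\sigma+V$ and $v\le V\le nv$. Call $x$ a *witness* against $\sigma$ if

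$$F(x)-v(x)<\hat F.$$

**Lemma 3.1** *Let $x$ be a witness, and let $i$ satisfy $v_i(x)=v(x)$. Then $\sigma_ir_i(x)<0$, and every minimizer $\hat x$ of $F$ has $\sigma_ir_i(\hat x)\le0$.*

**Proof:** Since $F(x)\ge\hat F$, we have $v_i(x)>0$, which is the first claim. The function $F-v_i=\sum_{j\ne i}|r_j|+\sigma_ir_i$ is convex. If $\sigma_ir_i(\hat x)>0$, it agrees with $F$ near $\hat x$, so its global minimum is $\hat F$. But its value at $x$ is smaller. ■

To find a witness we will minimize $F$ with an error that is small compared with $v$. The next subsection finds the right scale for that error.

### 3.1 Searching for the scale

Let $P\subset\mathbb R^D$ be a nonempty polyhedron, and let $\tau$ be a linear function such that

$$P_\theta\equiv\{z\in P\mid\tau(z)\le\theta\}$$

is bounded for every real $\theta$. Put $P_\infty\equiv P$. Let $q_1,\dots,q_n$ be affine and nonnegative on $P$, and define

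$$W(z)\equiv\sum_i\max\{0,1-q_i(z)\},\qquad\hat\tau\equiv\min\{\tau(z)\mid z\in P,\ W(z)\le1\},$$

with $\hat\tau=\infty$ if there is no such $z$. A point $z\in P$ is *acceptable* if $W(z)\le1+1/(2n)$. We want an acceptable point with $\tau(z)\le\hat\tau$. Thus $W$ is allowed a small error, but $\tau$ is allowed none.

Put $\Lambda\equiv4n^2C^2$. The first lemma treats the case where each $q_i$ is either bounded or large at a known point.

**Lemma 3.2** *Let $P_\theta$ be nonempty, with $\theta\le\infty$, and let $c\in P$. Suppose each $i$ has $q_i(c)\ge4n^2$, or has $q_i\le C\Lambda$ on $P_\theta$. There is a procedure $\mathrm{Probe}(\theta,c)$, using $O(D^2(D+\log n))$ LPs, that either fails or returns an acceptable point $z$ with*

$$\tau(z)\le\max\{\tau(c),\min\{\theta,\hat\tau\}\}.$$

*It fails only if $W>1$ throughout $P_\theta$.*

**Proof:** Let $I\equiv\{i\mid q_i(c)<4n^2\}$ and $\pi(z)\equiv(q_i(z))_{i\in I}$. The polytope $Y\equiv\pi(\mathbb R^D)\cap[0,C\Lambda]^I$ has dimension at most $D$ and contains $\pi(P_\theta)$. With $\beta\equiv1/(8n^2)$, define two convex functions on $Y$:

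$$W_I(w)\equiv\sum_{i\in I}\max\{0,1-w_i\},\qquad\psi(w)\equiv\min\{\tau(z)\mid z\in P_\theta,\ \|\pi(z)-w\|_\infty\le\beta\}.$$

Apply Lemma 2.3 with $\eta=\beta/(C\Lambda)$ and the following oracle.

1. If $W_I(w)>1+n\beta$, answer with a subgradient of $W_I$ at $w$.
2. Otherwise solve the LP for $\psi(w)$. If it is infeasible, a Farkas certificate gives an answer $g$ with $g(w')<g(w)$ whenever $\psi(w')$ is finite.
3. If it is feasible, record its optimum $z$, and answer with the subgradient of $\psi$ given by the dual solution.

Each recorded $z$ has $W_I(\pi(z))\le1+2n\beta$ and $\tau(z)\le\theta$. The procedure fails if nothing is recorded.

Suppose $W\le1$ somewhere on $P_\theta$. Then some $\hat z\in P_\theta$ has $W(\hat z)\le1$ and $\tau(\hat z)=\hat\tau$. Put $y=\pi(\hat z)$. Every $y'\in y+\eta(Y-y)$ has $\|y'-y\|_\infty\le\beta$, and therefore $W_I(y')\le1+n\beta$ and $\psi(y')\le\hat\tau$. The call $w$ promised by Lemma 2.3 thus cannot be of type 1 or 2. It is of type 3, and $\psi(w)\le\psi(y')\le\hat\tau$. So a point with $\tau\le\hat\tau$ is recorded.

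Let $z_0$ be the recorded point of least $\tau$, and return $z=(1-\alpha)z_0+\alpha c$ with $\alpha=1/(4n^2)$. The bound on $\tau(z)$ follows. For $i\notin I$ we have $q_i(z)\ge\alpha q_i(c)\ge1$, so those terms vanish from $W(z)$. By convexity,

$$W(z)\le1+2n\beta+\alpha n=1+1/(2n).$$

■

A randomized binary search removes the assumption on the $q_i$.

**Lemma 3.3** *With an expected $O(D^2(D+\log n)\log n)$ LPs, we can find an acceptable point $z$ with $\tau(z)\le\hat\tau$, or else determine that $\hat\tau=\infty$.*

**Proof:** Let $\theta_0\equiv\min_P\tau$, and for each $i$ let

$$\theta_i\equiv\min\{\tau(z)\mid z\in P,\ q_i(z)\ge\Lambda\}.$$

Only a few of these values will be computed. We maintain levels $\theta^-\le\theta^+$, a center $c^-$ of $P_{\theta^-}$, and a set $J$ of indices, with these invariants:

1. $\theta^-\le\hat\tau$. If $\theta^+$ is finite, we hold an acceptable point $z^+$ with $\tau(z^+)\le\theta^+$.
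2. Each $i\notin J$ has $\max_{P_{\theta^-}}q_i\ge\Lambda/C$, or has $q_i\le C\Lambda$ on $P_{\theta^+}$.
3. Each $i\in J$ has $\theta_i$ finite and $\theta^-<\theta_i\le\theta^+$.

Initially $\theta^-=\theta_0$ and $\theta^+=\infty$. With $c_\infty$ a center of $P$, take

$$J=\{i\mid q_i(c^-)<\Lambda/C,\ q_i(c_\infty)>\Lambda\}.$$

The invariants follow from Lemma 2.2(b).

While $J$ is nonempty, choose $j\in J$ uniformly, compute $\theta=\theta_j$ and a center $c$ of $P_\theta$, and run $\mathrm{Probe}(\theta,c)$. Its hypothesis holds because $c$ is a center. There are two outcomes.

- *The probe fails.* Then $\hat\tau>\theta$. Set $\theta^-=\theta$ and $c^-=c$, and delete from $J$ all $i$ with $q_i(c)\ge\Lambda/C$. This deletes every $i$ with $\theta_i\le\theta$.
- *The probe returns a point.* Call it $z^+$, set $\theta^+=\theta$, and delete all $i$ with $q_i(c)\le\Lambda$. This deletes every $i$ with $\theta_i\ge\theta$. Indeed $\theta>\theta_0$, so if $q_i(c)>\Lambda$, moving $c$ slightly toward $P_{\theta_0}$ shows that $\theta_i<\theta$.

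Both outcomes preserve the invariants. With constant probability $\theta_j$ ranks in the middle half of the values in $J$, and then at least a quarter of $J$ is deleted. The expected number of probes is therefore $O(\log n)$.

When $J$ is empty, invariant 2 says that each $i$ has $q_i(c^-)\ge\Lambda/C^2=4n^2$, or has $q_i\le C\Lambda$ on $P_{\theta^+}$. Run $\mathrm{Probe}(\theta^+,c^-)$. Of its result and $z^+$, output the one with smaller $\tau$. If neither exists, report $\hat\tau=\infty$.

For correctness, suppose $\hat\tau$ is finite. If $\hat\tau\le\theta^+$, the last probe succeeds, and its result has $\tau\le\hat\tau$ because $\tau(c^-)\le\hat\tau$. If $\hat\tau>\theta^+$, then $z^+$ has the required property. ■

### 3.2 Answering a query

**Theorem 3.4** *Let $K$ be a polytope, given by $m$ inequalities, that contains every minimizer of $F$. Given $\sigma\in\{-1,1\}^n$, we can either find a minimizer of $F$, or find a witness $x\in K$ against $\sigma$. The expected number of LPs is $O(d^2(d+\log n)\log n)$, and the expected time is*

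$$(n+m)(\log n)^2e^{O(\sqrt{d\log d})}.$$

**Proof:** With one LP, find $x_0\in K$ minimizing $F_\sigma+nv$, and let $u$ be the minimum value. Then $F(x_0)\le u$. The affine function $\Delta\equiv u-F_\sigma$ satisfies

$$F=u-\Delta+V,\qquad\text{and}\qquad v\ge\Delta/n\ \text{ on }K.\tag{1}$$

We apply Lemma 3.3 after the change of variable $z=(x,1)/\Delta(x)$. Write $z=(\xi,\tau)\in\mathbb R^{d+1}$. For an affine function $\phi$ of $x$, let $\bar\phi$ be the linear function of $z$ with $\bar\phi(x,1)=\phi(x)$. Put $q_i\equiv1+2\sigma_i\bar r_i$, and define $P$ by

$$\tau\ge0,\qquad\bar\Delta=1,\qquad q_i\ge0\ \text{ for all }i,$$

together with $\bar\phi\ge0$ for each inequality $\phi\ge0$ of $K$.

Since $K$ is bounded, $\tau=0$ would force $\xi=0$, contrary to $\bar\Delta=1$. So the points of $P$ correspond to the $x\in K$ with $\Delta(x)>0$ and $v(x)\le\Delta(x)$. Under this correspondence,

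$$\tau=1/\Delta(x),\qquad W(z)=V(x)/\Delta(x).$$

Each $P_\theta$ is bounded, since $\xi\in\tau K$.

By (1), any $x\in K$ with $F(x)<u$ has $V(x)<\Delta(x)$, and so gives a point of $P$ with $W<1$. If $P$ is empty, or if Lemma 3.3 reports $\hat\tau=\infty$, there is no such $x$, and $x_0$ is a minimizer.

Otherwise the lemma gives $x_1\in K$, with $s\equiv\Delta(x_1)>0$, such that $V(x_1)\le(1+1/(2n))s$. Moreover, every $x\in K$ with $F(x)<u$ has $\Delta(x)\le s$.

Let $Y\equiv\{x\in K\mid v(x)\le\Delta(x)\le s\}$. This polytope contains $x_1$, and by (1) the function $F$ varies by at most $ns$ on it. Apply Lemma 2.3 to $Y$ with $\eta=1/(8n^3)$, answering each call with a subgradient of $F$. By convexity, the best point $x_2$ among the calls has

$$F(x_2)\le\min_YF+s/(8n^2).$$

One of $x_1$ and $x_2$ is a witness. First, (1) gives

$$F(x_1)-v(x_1)\le u+\frac s{2n}-\frac sn=u-\frac s{2n},$$

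so $x_1$ is a witness if $\hat F>u-s/(2n)$.

Suppose instead that $\hat F\le u-s/(2n)$. Then a minimizer $\hat x$ has $v(\hat x)\le V(\hat x)<\Delta(\hat x)\le s$, so it lies in $Y$. Using (1) again,

$$v(x_2)\ge\frac{\Delta(x_2)}n\ge\frac{u-F(x_2)}n\ge\frac{3s}{8n^2}>F(x_2)-\hat F,$$

and $x_2$ is a witness. We return whichever of the two has the smaller value of $F-v$.

All the LPs have $O(d)$ variables and $O(n+m)$ constraints. The remaining work is $(n+m)d^{O(1)}$ for each LP or ellipsoid step. Theorem 2.1 gives the time bound. ■

This already reduces $\ell_1$ regression to polynomially many LPs in $O(d)$ variables. After each witness, take $i$ from Lemma 3.1, add the inequality $\sigma_ir_i\le0$ to $K$, and reverse $\sigma_i$. From then on $v_i$ vanishes on $K$, so no index recurs, and $n+1$ queries suffice. The next section chooses the guesses so that far fewer are needed.

## 4 A Sampling Algorithm

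### 4.1 The sampling procedure

The algorithm keeps a polytope $K$, with nonempty interior, that contains every minimizer. At the start, choose $d$ independent rows, and let $K$ be the set where their residuals are at most $F(0)+1$ in absolute value.

A *flat* is an affine subspace of $\mathbb R^d$. It is *live* if it meets the interior of $K$. A hyperplane $h_i$ *crosses* a flat $f$ if $f\cap h_i$ is live and $f\not\subset h_i$. Let $X(f)$ be the set of indices of the hyperplanes crossing $f$. If $f$ is live and $X(f)$ is empty, each $r_i$ has constant sign (possibly zero) on $f\cap\operatorname{int}K$. We call these the *signs of $f$*.

For a set $S$ of indices, let $f_S\equiv f\cap\bigcap_{i\in S}h_i$. Say that $S$ is *admissible* for $f$ if $f_S$ is live and has dimension $\dim f-|S|$. An admissible set is a subset of $X(f)$.

The parameters are

$$k\equiv\lceil\sqrt d\,\rceil,\qquad\rho\equiv\lceil n^{1/k}\rceil,\qquad\lambda\equiv\lceil k\ln(n+1)+\ln(16k+8)\rceil.$$

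For a live flat $f$ and a level $j\ge0$, the procedure $\mathrm{Descend}(f,j)$ is as follows.

1. Compute $X(f)$. If it is empty, return $f$. If $|X(f)|>n/\rho^j$, abort.
2. Form $R\subset\{1,\dots,n\}$ by taking each index independently with probability $p_j\equiv\min\{1,\lambda\rho^{j+1}/n\}$.
3. List the admissible subsets of $R$ with at most $k$ elements; the empty set is one of them. Choose $S$ uniformly among the largest.
4. If $|S|=k$, continue with $\mathrm{Descend}(f_S,j)$. Otherwise continue with $\mathrm{Descend}(f_S,j+1)$.

The main algorithm proceeds in rounds. In each round it runs $\mathrm{Descend}(\mathbb R^d,0)$ independently $\lceil32\ln(2n)\rceil$ times. For each $i$, it sets $\sigma_i$ to whichever of $+1$ and $-1$ is the more frequent $i$th sign among the returned flats, breaking ties arbitrarily.

It then applies Theorem 3.4 to $K$ and $\sigma$. If a minimizer is found, it stops. Otherwise it takes the index $i$ of Lemma 3.1 and replaces $K$ by

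$$K\cap\{x\mid\sigma_ir_i(x)\le0\}.$$

The new polytope contains every minimizer. Its interior is nonempty, because the witness lies in $K$ and satisfies the new inequality strictly.

### 4.2 Analysis of the sampling procedure

The first lemma is the usual $\epsilon$-net argument [Cla87, HW87].

**Lemma 4.1** *For any $K$, the call $\mathrm{Descend}(\mathbb R^d,0)$ aborts with probability at most $1/8$. If $K$ has $m$ inequalities, its expected time is $nm(d\log n)^{O(\sqrt d)}$.*

**Proof:** Since $n/\rho^{k+1}<1$, a call at level $k+1$ stops in step 1. So there are at most $k+1$ recursive calls that raise the level. Each other recursive call lowers the dimension by $k$, so there are at most $d/k\le k$ of them. The total is at most $2k+1$.

The first call does not abort. Neither does a call that keeps the level, since $X(f_S)\subset X(f)$.

If the level is raised, then $R$ misses $X(f_S)$, since any index in both would extend $S$ to a larger admissible set. For a fixed $S$ with $|X(f_S)|>n/\rho^{j+1}$, the probability that $R$ misses $X(f_S)$ is at most $e^{-\lambda}$. There are at most $(n+1)^k$ sets $S$. The probability of an abort is therefore at most

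$$(2k+1)(n+1)^ke^{-\lambda}\le1/8.$$

Whether a flat is live is decided by one LP, which maximizes over that flat the least slack of the inequalities of $K$. Step 1 needs $n$ such tests. Step 3 need only test subsets of $R\cap X(f)$. Since $p_j|X(f)|\le\lambda\rho$, the expected number of those with at most $k$ elements is at most

$$\sum_{t=0}^k(\lambda\rho)^t\le(k+1)(2\lambda)^kn=n(d\log n)^{O(\sqrt d)}.$$

By Theorem 2.1, each test takes $md^{O(\sqrt d)}$ expected time. ■

The distribution of the returned flat changes as $K$ shrinks. The next lemma shows that only a bounded total probability can be destroyed, however the shrinking is done.

**Lemma 4.2** *Let $K_1\supset K_2\supset\cdots$ be any finite sequence of polytopes with nonempty interiors. Let $\kappa_t$ be the probability that $\mathrm{Descend}(\mathbb R^d,0)$, run with $K_t$, returns a flat that is not live for $K_{t+1}$. Then*

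$$\sum_t\kappa_t\le B^{2k+1},\qquad\text{where }B\equiv1+(k+1)(1+k\ln n).$$

**Proof:** Define $\kappa_t(f,j)$ in the same way for $\mathrm{Descend}(f,j)$, with value zero if $f$ is not live for $K_t$. Let

$$\Phi(f,j)\equiv\sum_t\kappa_t(f,j),\qquad H(f,j)\equiv\lfloor\dim f/k\rfloor+k+1-j.$$

We show by induction on $H$ that $\Phi(f,j)\le B^{H(f,j)}$ for $j\le k+1$.

Returning $f$ itself in step 1 contributes at most 1 to $\Phi(f,j)$, because $f$ ceases to be live at most once. This settles the case $j=k+1$.

For $j\le k$, we must add the contribution of step 4. The distribution of $R$ does not depend on $t$, so it is enough to bound this contribution for each fixed $R$.

Fix also a size $l\le k$. List the $l$-element subsets of $R$ that are admissible for some $K_t$ as $S_1,S_2,\dots$, in decreasing order of the last $t$ for which they are admissible. There are at most $n^k$ of them. The polytopes are nested, so whenever $S_a$ is admissible, so are $S_1,\dots,S_a$. Hence at every time $t$, step 3 chooses $S_a$ with probability at most $1/a$.

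The next level $j'$ depends only on $j$ and $l$, and $H(f_{S_a},j')\le H(f,j)-1$. Summing over $t$, the sets of size $l$ contribute at most

$$\sum_a\frac{\Phi(f_{S_a},j')}a\le(1+k\ln n)B^{H(f,j)-1}.$$

There are $k+1$ sizes, so

$$\Phi(f,j)\le1+(B-1)B^{H(f,j)-1}\le B^{H(f,j)}.$$

Finally, $H(\mathbb R^d,0)\le2k+1$. ■

**Theorem 4.3** *The sampling algorithm finds an exact minimizer of $F$ in $n(d\log n)^{O(\sqrt d)}$ expected time.*

**Proof:** Call a round *good* if, for every $i$, the probability that a fresh run of Descend returns a flat with $i$th sign $-\sigma_i$ is at most $5/8$.

If a nonzero sign has probability above $5/8$, Hoeffding's inequality shows that it appears in more than half of the runs, except with probability at most $1/(2n)$. So each round is good with probability at least $1/2$, whatever happened before.

Suppose round $t$ is good and ends with a cut at index $i$. The interior of the new polytope lies in $\{\sigma_ir_i<0\}$. Every returned flat whose $i$th sign is $\sigma_i$ or zero therefore ceases to be live. By Lemma 4.1,

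$$\kappa_t\ge1-\frac18-\frac58=\frac14.$$

Lemma 4.2 holds for every nested sequence, including the one the algorithm produces. So at most $4B^{2k+1}$ good rounds end with a cut. It follows that the number $T$ of rounds has $E[T^2]=O(B^{4k+2})=(d\log n)^{O(\sqrt d)}$.

In round $t$, the polytope has at most $2d+t$ inequalities. The signs of a returned flat can be read from any one of its points in $\operatorname{int}K$. By Lemma 4.1 and Theorem 3.4, the expected time for the round, given the past, is $(2d+t)\,n(d\log n)^{O(\sqrt d)}$. Summing over the rounds gives the bound. ■

## 5 A Linear-Time Algorithm

It remains to handle values of $n$ so large that $\log n$ is not polynomial in $d$. In this section $D\equiv d+1$, and a *form* is a linear function on $\mathbb R^D$.

### 5.1 Point location

The two lemmas here are known in substance, the first from [Cla87, HW87] and the second from [Mei93]. We prove them to make the dependence on $D$ explicit and to cover degenerate inputs.

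Let $N$ be a list of forms that includes the $D$ coordinates. On each line that is the common kernel of $D-1$ forms of $N$, choose two opposite nonzero vectors. Call the set of chosen vectors $\mathcal V(N)$.

A form *splits* a set of vectors if it is positive on one of them and negative on another. A set $T\subset\mathcal V(N)$ is *clean* if $|T|\le D$ and no form of $N$ splits it.

**Lemma 5.1** *Let $N$ consist of the coordinates and $s\ge4D$ independent uniform samples from a list of $m$ forms. With probability at least $1/2$, every clean set is split by $O(mD^3(\log s)/s)$ forms of the list.*

**Proof:** Up to positive scaling, a pair of vectors of $\mathcal V(N)$ is specified by at most $2D-2$ positions in $N$ and two orientations. There are at most $4(s+D)^{2D-2}$ such specifications.

Condition on the forms in the specified positions. If more than a fraction $\gamma$ of the list splits the pair, the probability that none of the other samples does so is at most $e^{-\gamma s/2}$. By a union bound, a suitable $\gamma=O(D(\log s)/s)$ works for all pairs with probability at least $1/2$. A form that splits a clean set splits one of its fewer than $D^2$ pairs. ■

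A *sign tree* is a ternary decision tree that branches, at each node, on the sign of a form at the input point.

**Lemma 5.2** *For any $m\ge2$ forms, there is a sign tree of depth $D^{O(1)}\log m$ whose leaves determine the signs of all of them. It can be built in $m^{D^{O(1)}}$ expected time.*

**Proof:** The tree works in stages, each of which determines the signs of at least half of the remaining forms. By Lemma 5.1, we can sample, and check by enumeration, until we have a list $N$ of size $D^{O(1)}$ whose clean sets are each split by at most half of those forms.

For input $z$, put $z_1=z$. Given $z_l$, test the signs of all forms of $N$ at $z_l$, and stop if $z_l=0$. Otherwise the closure $\Gamma_l$ of the set of points with those signs is a nonzero pointed cone. Choose $w_l\in\mathcal V(N)$ on one of its extreme rays, and put

$$t_l\equiv\min\{\phi(z_l)/\phi(w_l)\mid\phi\in N,\ \phi(w_l)\ne0\}>0,\qquad z_{l+1}\equiv z_l-t_lw_l.$$

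At most $|N|$ sign tests identify a minimizing $\phi$. After that, $z_{l+1}$ is a known linear function of $z$, so all later tests are still tests of forms at $z$.

The point $z_{l+1}$ lies in a proper face of $\Gamma_l$. The process therefore ends after at most $D$ steps, with $z=\sum_lt_lw_l$. All the $w_l$ lie in $\Gamma_1$, so they form a clean set. The sign at $z$ of any form that does not split this set is now known.

There are $O(\log m)$ stages with $D^{O(1)}$ tests each. Nodes that no point reaches are recognized by LP and made into leaves. The tree has $m^{D^{O(1)}}$ nodes, each built in $m2^{D^{O(1)}}$ expected time. ■

### 5.2 Searching with grouped rows

For the recursion we need a slightly more general problem. Its input is a flat $f\subset\mathbb R^d$ and a function

$$G=\max\{F,L_1,\dots,L_l\},$$

where $F$ is a sum of $n$ absolute values of affine functions and the $L_j$ are affine. No rank assumption is made.

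A *solution* is a point $x\in f$, together with an affine function $L$ such that $L\le G$ on $\mathbb R^d$ and $L$ equals $G(x)$ throughout $f$. Thus $L$ certifies that $x$ minimizes $G$ on $f$. Regression is the case $l=0$, $f=\mathbb R^d$.

**Theorem 5.3** *An exact minimizer of $\|Ax-b\|_1$ can be found by a Las Vegas algorithm in $n\,d^{O(1)}+2^{d^{O(1)}}$ expected time.*

**Proof:** We will choose a sample size $s=d^{O(d)}$ and a threshold $n_0=2^{d^{O(1)}}$.

*Small problems.* Suppose $n\le n_0$. The function $F$ is the maximum of $n^{O(d)}$ affine functions, one for each cell of the arrangement. The cells can be enumerated with LPs, inserting one hyperplane at a time. One more LP minimizes $G$ on $f$, and its dual solution gives $L$ as a convex combination of the pieces. The time is $(l+1)2^{d^{O(1)}}$.

*Grouping.* Suppose $n>n_0$. Regard each $r_i$ as the form $\bar r_i$ with $\bar r_i(x,1)=r_i(x)$. Draw $N$ from these forms as in Lemma 5.1, and write $\mathcal V=\mathcal V(N)$. This set will serve as a test set, as in [Mat92].

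Evaluation at a vector of $\mathcal V$ is a linear function of the coefficients of $\bar r_i$. Build the tree of Lemma 5.2 for these $|\mathcal V|$ functions, and pass every row through it. Since $\log|\mathcal V|=d^{O(1)}$, each row takes $d^{O(1)}$ time. Rows that reach the same leaf form a *group*, and have the same signs on $\mathcal V$. There are $2^{d^{O(1)}}$ groups. Compute the sum of each.

For a clean set $T$, obtain $F_T$ from $F$ as follows. In each group whose members do not split $T$, replace $\sum|r_i|$ by the single term $|\sum r_i|$. Then

$$F_T\le F\text{ everywhere},\qquad F_T(x)=F(x)\text{ when }(x,1)\in\operatorname{cone}T.\tag{2}$$

By Lemma 5.1, with probability at least $1/2$, every $F_T$ has at most

$$O(nD^3(\log s)/s)+2^{d^{O(1)}}\tag{3}$$

terms. Check this from the group sizes, and draw a new sample if it fails.

Next build a second sign tree, for the coordinate functions of all bases of $\mathbb R^D$ contained in $\mathcal V$. Its depth is at most $q=D^{O(1)}\log s$.

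Every point lies in a closed cell of $N$, which is a pointed cone generated by vectors of $\mathcal V$. By Carathéodory's theorem, the point lies in $\operatorname{cone}T$ for some linearly independent clean $T$. This $T$ extends to a basis in $\mathcal V$, so the second tree determines membership in $\operatorname{cone}T$. We can therefore label each leaf with a clean $T$ whose cone contains all points reaching that leaf. All this takes $2^{d^{O(1)}}$ time.

*Searching.* The procedure $\mathrm{Search}(f)$ returns a solution for $G$ and $f$. It walks down the second tree, and at a node testing the form $\phi$ it acts as follows.

- If $\phi(x,1)$ is constant on $f$, it follows the sign of that constant.
- Otherwise it lets $h=\{x\in f\mid\phi(x,1)=0\}$ and calls $\mathrm{Search}(h)$, with the same groups and trees, to get $(x_h,L_h)$. If $L_h$ is constant on $f$, this pair is a solution for $f$ and is returned. If not, the walk follows the open side of $h$ on which $L_h<G(x_h)$.

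At a leaf labeled $T$, it solves a new problem on $f$ recursively, for

$$G'=\max\{F_T,\ L_1,\dots,L_l,\ \text{the functions }L_h\text{ of this walk}\}.$$

Let $(x',L')$ be the result, and let $\mu=\min_fG$. By (2), $G'\le G$ everywhere.

Consider any $x\in f$. If $(x,1)$ follows the same path in the tree, then $G'(x)=G(x)\ge\mu$, again by (2). If it leaves the path at some $h$, then $G'(x)\ge L_h(x)\ge G(x_h)\ge\mu$.

Hence $\min_fG'=\mu$, and $L'$ is a valid certificate for $G$. If some $x_h$ has $G(x_h)=\mu$, return $(x_h,L')$. Otherwise $x'$ must follow the path, so $G(x')=\mu$, and we return $(x',L')$. The values compared here are read from the certificates.

*Time.* Including its nested calls, Search creates at most $Q\equiv(q+1)^d$ new problems. Take $s=d^{cd}$ for a sufficiently large constant $c$. Since $q=D^{O(1)}\log s$, the first term of (3) is then at most $n/(2Q^2)$. Choose $n_0$ so that the same is true of the second term when $n>n_0$.

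At recursion depth $j$ there are at most $Q^j$ problems. Each has at most $n/Q^{2j}$ terms and at most $jq$ affine functions. The work spent on individual terms thus sums to $n\,d^{O(1)}$.

There are $O(Q\sqrt n)$ problems in all, and each has $2^{d^{O(1)}}\log n$ further work. This adds $2^{d^{O(1)}}\sqrt n\log n$, which is $O(n)+2^{d^{O(1)}}$. ■

The main result follows by choosing between the two algorithms.

**Theorem 5.4** *For every real $n\times d$ matrix $A$ and $n$-vector $b$, an exact minimizer of $\|Ax-b\|_1$ can be found by a Las Vegas algorithm in*

$$n\,d^{O(\sqrt d)}$$

*expected time. For every $0<\delta\le1$, this is at most $O(n^{1+\delta})+d^{O(\sqrt d/\delta)}$.*

**Proof:** Let $c$ be a constant such that the additive term in Theorem 5.3 is at most $2^{d^c}$. If $n\ge2^{d^c}$, that theorem gives time $n\,d^{O(1)}$. Otherwise $\log_2n<d^c$, and Theorem 4.3 gives time $n\,d^{O(\sqrt d)}$. The last statement follows from the inequality $nZ\le n^{1+\delta}+Z^{1+1/\delta}$, valid for $Z\ge1$. ■

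## 6 Concluding Remarks

The bounds here fall short of Theorem 2.1 in two respects. The exponent is $\sqrt d\log d$ rather than $\sqrt{d\log d}$, although the simple method at the end of Section 3 attains the smaller exponent with a nearly quadratic dependence on $n$. Also, we have not obtained a polynomial coefficient of $n$ together with a subexponential additive term. Each sign query reads every row, so such a bound would need either polynomially many queries or a way to share work among them.

The analysis counts operations on real numbers, and makes no claim about the bit lengths of intermediate values.

## References

[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 2, 1988.

[BH93] U. Betke and M. Henk. Approximating the volume of convex bodies. *Discrete Comput. Geom.*, 10, 1993.

[BLL+21] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In *Proc. STOC*, 2021. arXiv:2101.05719.

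[Cha18] T. M. Chan. Improved deterministic algorithms for linear programming in low dimensions. *ACM Trans. Algorithms*, 14, 2018.

[Chu15] S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Math. Programming*, 153, 2015.

[Cla87] K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete Comput. Geom.*, 2, 1987.

[Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42, 1995.

[Cla05] K. L. Clarkson. Subgradient and sampling algorithms for $\ell_1$ regression. In *Proc. SODA*, 2005.

[CP15] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *Proc. STOC*, 2015. arXiv:1412.0588.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GW96] B. Gärtner and E. Welzl. Linear programming: randomization and abstract frameworks. In *Proc. STACS*, 1996.

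[HW87] D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

[JKZ26] S. Jiang, R. Kyng, and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

[Kal92] G. Kalai. A subexponential randomized simplex algorithm. In *Proc. STOC*, 1992.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[Mat92] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 8, 1992.

[Meg79] N. Megiddo. Combinatorial optimization with rational objective functions. *Math. Oper. Res.*, 4, 1979.

[Meg84] N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM*, 31, 1984.

[Mei93] S. Meiser. Point location in arrangements of hyperplanes. *Information and Computation*, 106, 1993.

[MSW96] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16, 1996.

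[MT93] N. Megiddo and A. Tamir. Linear time algorithms for some separable quadratic programming problems. *Oper. Res. Letters*, 13, 1993.

[RR26] V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

[Tar86] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34, 1986.

[YKII88] P. Yamamoto, K. Kato, K. Imai, and H. Imai. Algorithms for vertical and orthogonal $L_1$ linear approximation of points. In *Proc. Symp. Computational Geometry*, 1988.

[Zem84] E. Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. *Inform. Process. Letters*, 18, 1984.
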